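# The Exact Speed-of-Light of Deterministic Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding accelerates a language model by verifying a tree of up to $P$ prefixes in one call. For next-token distributions that are i.i.d. across prefixes, Pankratov and Alistarh bounded the expected number of tokens per call by $(\mu+\mu_{(2)})\log P/\mu^2+O(1)$, where $\mu$ and $\mu_{(2)}$ are the first two moments of the surprisal. We determine the best speedup of any deterministic algorithm in their model up to a vanishing error. In the non-arithmetic case it is
$$\frac{\log(\mu P)+\Gamma}{\mu}+\frac{\mu_{(2)}}{2\mu^2}+o(1),$$
with an explicit constant $\Gamma$. The standard greedy tree misses the term $\Gamma/\mu$, which is positive unless the next-token entropy is constant. We then remove the i.i.d. assumption. Over all targets with given moments, the largest speedup is $\log P/\mu+\sigma\mu^{-3/2}\sqrt{\log P}+O(1)$, and we identify $\sigma$ for every feasible pair of moments.

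## 1 Introduction

Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) reduces the number of sequential calls to a target language model while preserving its output distribution. A **drafter** proposes a tree of continuations, and the **verifier** evaluates up to $P$ of its nodes in parallel. The text then advances until it leaves the tree.

Pankratov and Alistarh (2025) asked how fast this can be when drafting is free, deterministic, and based on full knowledge of the target. They assume that next-token distributions are i.i.d. across prefixes. Put $c=\mu_{(2)}/\mu^2$ and $a=c+1/\mu$. Their main theorem states that, for $P\ge1+c$, the number $X$ of tokens produced in an iteration satisfies
$$\mathbb E[X]\le 1+c+a\log\Bigl(1+\frac{P-1-c}{a}\Bigr).\tag{1}$$
They also show that the *greedy* tree, made of the $P$ most probable prefixes, yields $(1+o(1))\log P/\mu$ tokens. Pan (2026) extended this first-order law to dependent text and found the next term for more restricted targets.

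Two questions remain. First, greedy maximizes the progress of one iteration, but a tree also determines where the next iteration starts. What is the best speedup over a whole run? Second, the two moments can be measured on any model. What do they imply without independence?

**Contributions.** We answer both questions.

- **The optimal speedup (Theorem 3).** In the i.i.d. model with non-arithmetic surprisals, the best long-run speedup is
$$\frac{\log(\mu P)+\Gamma}{\mu}+\frac{\mu_{(2)}}{2\mu^2}+o(1).$$
An explicit index rule attains it. Greedy attains the same expression without $\Gamma$, and $\Gamma>0$ exactly when the next-token entropy is not constant.

- **The sharp bound for arbitrary targets (Theorem 4).** With no assumption on the target, the speedup is at most
$$\frac{\log P}{\mu}+\frac{\sigma}{\mu^{3/2}}\sqrt{\log P}+O(1).$$
Here $\sigma$ and the error depend only on the two moments. For example, $\sigma^2=\mu_{(2)}-\mu\log2$ when $\mu\le\log 2$. For every feasible pair of moments, the bound is attained up to $O(1)$.

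- **Finite capacities (Theorems 1 and 2).** We replace the right side of (1) by $c+\mu^{-1}\log(1+\mu(P-c))$. This is strictly smaller wherever (1) applies, and it is within $c$ of the truth. We also bound the speedup of every algorithm by $\log P/\mu+O(1)$, uniformly in the vocabulary size.

The proofs measure the progress of an iteration in entropy instead of tokens. The expected total entropy of the text does not depend on the algorithm, so a fast algorithm must consume as much of it as possible per call. The main technical step is to show that the largest available amount is so concentrated that steering towards favorable prefixes gains nothing.

## 2 Related Work

**Speculative Decoding.** Tree verification was developed in SpecInfer (Miao et al., 2023), and EAGLE-2 (Li et al., 2024) approximates the greedy tree. Zhao and Cai (2026) show by example, for sampled parallel drafters, that maximizing accepted length need not minimize the number of rounds.

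**Theoretical Analysis of Speculative Decoding.** We use the model and the random-walk viewpoint of Pankratov and Alistarh (2025). Kobus and Gündüz (2025) connected draft trees to Tunstall codes and obtained an entropy bound involving the logarithm of the vocabulary size.

The closest later work is Pan (2026), who studies the tree of the drafter's most probable prefixes. Under a uniform floor on draft probabilities, Pan proves a first-order cross-entropy law for dependent text, including consecutive rounds. For prefix-independent distributions, Pan gives bounds at every budget and the second-order constant, with extensions to finite-state and finite-type models. Those results analyze a given tree rule. Our Theorems 2–4 optimize over all deterministic algorithms and need no probability floor.

**Parsing Codes and Renewal Theory.** For a fixed memoryless source, the greedy tree is the Tunstall tree, whose constant term is classical (Savari and Gallager, 1997; Drmota et al., 2010; Janson, 2012). Our expansion for greedy carries that constant over to random trees.

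Savari (1999) used conservation of entropy and renewal theory to construct asymptotically optimal codes for unifilar Markov sources. We take the idea of scoring a tree by its entropy from that work. Here the state is an infinite random tree, so we need a quantitative concentration argument and a formula for the resulting constant. Our index is of the type introduced by Horn (1972) for scheduling with tree precedence.

## 3 Model

Logarithms are natural, and the vocabulary has finite size $K\ge2$.

**Definition 1 (Token Tree).** A *target* is a possibly random family $\mathcal U=(\beta^v)$ of probability vectors on the vocabulary, one for each finite string $v$. We call them *rows*. Given $\mathcal U$, the text $Y_1Y_2\cdots$ is generated by drawing $Y_{n+1}$ from the row at $Y_{\le n}$.

We use the following notation.

- $\mathbb E_{\mathcal U}$ is expectation given $\mathcal U$.
- $p(v)$ is the probability, given $\mathcal U$, that the text begins with $v$. The *nodes* are the strings with $p(v)>0$.
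- $V(v)=-\log p(v)$, and $h(v)$ is the entropy of $\beta^v$. We write $h$ for the entropy at the root.
- $S_n=V(Y_{\le n})$, and $\xi_n=S_n-S_{n-1}$ is the surprisal of token $n$.
- $\mathcal U^v$ is the target after the prefix $v$. A superscript $v$ means that a quantity is computed in $\mathcal U^v$.

**Definition 2 (Draft Tree).** A *tree* $T$ is a finite prefix-closed set of nodes. Its exit time is $\tau=\min\{n:Y_{\le n}\notin T\}$, and the possible values of $Y_{\le\tau}$ form its *frontier*. We put $H(T)=\sum_{v\in T}p(v)h(v)$.

### 3.1 Timing Model

**Assumption 1 (Timing).** Verifier calls are sequential and cost one unit each. Drafting is free.

At the current prefix $u$, an algorithm chooses a nonempty tree of $\mathcal U^u$ with at most $P$ nodes, counting the root. The text advances to the frontier, which produces $\tau\le P$ tokens.

The choice may depend on all of $\mathcal U$, on the text so far, and on the number $N$ of tokens requested. It may also use side information that is conditionally independent of the text given $\mathcal U$. The rows belong to prefixes and are not redrawn between calls.

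Let $R_N$ be the number of calls needed to produce at least $N$ tokens. The best long-run speedup is
$$\mathsf S(P)=\limsup_{N\to\infty}\ \sup_{\text{algorithms}}\frac{N}{\mathbb E R_N}.$$
An algorithm *attains* $s$ if $\liminf_N N/\mathbb ER_N\ge s$.

**Lemma 1.** For every target and every tree $T$,
$$\mathbb E_{\mathcal U}\tau=\sum_{v\in T}p(v),\qquad \mathbb E_{\mathcal U}S_\tau=H(T),\qquad \mathbb E_{\mathcal U}\sum_{n<\tau}e^{S_n}=|T|.$$
If $T$ is nonempty, then $H(T)\le\log(K|T|)$.

*Proof.* For any function $F$ on nodes, $\mathbb E_{\mathcal U}\sum_{n<\tau}F(Y_{\le n})=\sum_{v\in T}p(v)F(v)$. Take $F=1$, $F=h(\cdot)$ and $F=1/p$. For the second choice, note that $h(Y_{\le n})$ is the conditional mean of $\xi_{n+1}$. Finally, $\mathbb E_{\mathcal U}S_\tau$ is the entropy of $Y_{\le\tau}$, which takes at most $K|T|$ values. ∎

### 3.2 The Bounds for Deterministic Drafting

**Assumption 2 (I.i.d. Distributions).** The rows are i.i.d., and $\mu=\mathbb E\xi_1=\mathbb Eh>0$.

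Write $\mu_{(2)}=\mathbb E\xi_1^2$ and $c=\mu_{(2)}/\mu^2$. Since $p(v)$ depends only on rows at strict prefixes of $v$, it is independent of $\mathcal U^v$. Summing over strings of length $n$ gives the many-to-one property:

> **(M)** The target after $Y_{\le n}$, together with the remaining text, is a copy of $(\mathcal U,Y)$ independent of $\xi_1,\dots,\xi_n$.

In particular, $S_n$ is a random walk. Let $B(t)=\{v:V(v)\le t\}$, let $\nu_t=\min\{n:S_n>t\}$ be its exit time, and put
$$U(t)=\mathbb E\nu_t=\sum_{n\ge0}\Pr[S_n\le t].$$
The set $B(t)$ is almost surely finite, because $\mathbb E|B(t)|\le e^tU(t)$. The renewal facts (R1)–(R3) that we use are stated in Appendix A.

**One iteration.** The greedy tree $T_k$ is built from the empty tree by adding the most probable frontier node $k$ times, with lexicographic tie-breaking. It consists of $k$ most probable nodes, so it maximizes $\mathbb E_{\mathcal U}\tau$. Let $x_k=\mathbb E\sum_{v\in T_k}p(v)$. The quantity bounded in (1) is $x_P$.

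**Theorem 1 (Bound on One Iteration).** Under Assumption 2,
$$\frac{\log(1+\mu P)}{\mu}\ \le\ x_P\ \le\ c+\frac{\log(1+\mu(P-c))}{\mu}.$$
The lower bound holds for all $P$, and the upper bound for $P\ge c$. The greedy algorithm satisfies $N/\mathbb ER_N\to x_P$.

*Proof.* For $t\ge0$ we have $\sum_{v\in T_P}p(v)\le Pe^{-t}+\sum_v(p(v)-e^{-t})_+$. Taking expectations,
$$x_P\le Pe^{-t}+\sum_{n\ge0}\mathbb E(1-e^{S_n-t})_+=Pe^{-t}+\int_0^te^{y-t}U(y)\,dy.\tag{2}$$
By (R1), the right side is at most $(t-1)/\mu+c+e^{-t}(P-c+1/\mu)$. The choice $e^t=1+\mu(P-c)$ gives the upper bound.

Until greedy adds $v$, it reads no row of $\mathcal U^v$. Hence $p(v)\mathbf 1\{v\in T_k\}$ is independent of $h(v)$, and $\mathbb EH(T_k)=\mu x_k$. Let $p_{k+1}$ be the largest probability on the frontier of $T_k$. Then $H(T_k)\ge-\log p_{k+1}$, so Jensen's inequality gives
$$x_{k+1}-x_k=\mathbb Ep_{k+1}\ge e^{-\mu x_k}.$$
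Therefore $e^{\mu x_{k+1}}\ge e^{\mu x_k}+\mu$. Since $x_0=0$, the lower bound follows.

The event that $v$ is on the frontier of $T_P$ is also determined by rows outside $\mathcal U^v$. So each greedy iteration starts from a fresh copy of $\mathcal U$, and the iteration lengths are i.i.d. Wald's identity gives $N\le x_P\,\mathbb ER_N\le N+P$. ∎

Our upper bound is below (1) at $P=1+c$. Its derivative in $P$ is smaller thereafter, because $a>1/\mu$. It therefore improves (1) throughout the range of (1).

**Whole runs.** Pankratov and Alistarh pass from one iteration to the runtime by treating iteration lengths as i.i.d. This is valid for greedy. It can fail for an algorithm that reads rows beyond its tree, since the next iteration then starts from a biased copy of $\mathcal U$. The following lemma covers such algorithms.

**Lemma 2.** Let $\phi\ge0$ be a bounded function of a row, with mean $\bar\phi>0$. Put $\Phi(T)=\sum_{v\in T}p(v)\phi(\beta^v)$ and $\Phi^*=\max_{|T|\le P}\Phi(T)$. Under Assumption 2, the following hold for every $A>0$.

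(a) For every algorithm and every $N$, provided the denominator on the right is positive,
$$\frac N{\mathbb ER_N}\le\frac{A}{\bar\phi-\mathbb E(\Phi^*-A)_+}.$$

(b) Let $T=T(\mathcal U)$ be a rule that selects a nonempty tree with at most $P$ nodes. Applying it in every iteration attains $A/(\bar\phi+\mathbb E(A-\Phi(T))_+)$.

*Proof.* Let $u_j$ be the root of iteration $j$, and let $\Phi_j$ be the value of its tree in $\mathcal U^{u_j}$. Given the information at the start of the iteration, $\Phi_j$ is the expected sum of $\phi$ over the rows from which its tokens are drawn. The event $\{j\le R_N\}$ is known at that time. The run draws between $N$ and $N+P$ tokens, so (M) gives
$$\bar\phi N\le\mathbb E\sum_{j\le R_N}\Phi_j\le\bar\phi(N+P).$$
The roots are distinct prefixes $Y_{\le n}$ with $n<N$. Thus (M) also gives, for any function $\Delta\ge0$ of the target,
$$\mathbb E\sum_{j\le R_N}\Delta(\mathcal U^{u_j})\le N\,\mathbb E\Delta(\mathcal U).$$
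For (a), take $\Delta=(\Phi^*-A)_+$ to get $\bar\phi N\le A\,\mathbb ER_N+N\,\mathbb E\Delta$. For (b), take $\Delta=(A-\Phi(T))_+$ to get $\bar\phi(N+P)\ge A\,\mathbb ER_N-N\,\mathbb E\Delta$. ∎

**Theorem 2 (Bound on Every Algorithm).** Let $P\ge2$, $t=\log P$ and $m=\mu-\mu_{(2)}/(2t)$. Under Assumption 2, if $m>te^{-t/4}$, then every algorithm satisfies, for every $N$,
$$\frac N{\mathbb ER_N}\le\frac{t+1+5\mu_{(2)}/(2m)}{m-te^{-t/4}}=\frac{\log P+1}{\mu}+3c+o(1).$$
Consequently, $|\mathsf S(P)-\log P/\mu|$ is bounded over all $P$ by a function of $\mu$ and $\mu_{(2)}$ alone.

*Proof.* Truncate the surprisals to $\hat\xi_n=\min(\xi_n,t/2)$, and define $\hat S_n,\hat V,\hat U,\hat\mu$ accordingly. Since $(x-t/2)_+\le x^2/(2t)$, we have $\hat\mu\ge m$. Let $\phi$ be the mean truncated surprisal of a row, so that $\Phi(T)=\mathbb E_{\mathcal U}\hat S_\tau$. For $s\ge0$, put
$$Q_s=\sup_{n\ge0}\bigl(\hat S_{n+1}-s-e^{\hat S_n-s}\bigr)_+\in[0,t/2].$$
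For $1\le|T|\le P$, Lemma 1 gives $\mathbb E_{\mathcal U}e^{\hat S_{\tau-1}-t}\le1$. Hence
$$\Phi^*\le t+1+\mathbb E_{\mathcal U}Q_t.$$

We first bound $\mathbb EQ_s$. Let $\nu$ be the first time that $\hat S$ exceeds $s$. The terms with $n<\nu-1$ vanish, and the term $n=\nu-1$ is at most $\hat S_\nu-s$. Since $e^x\ge2x$, a term with $n\ge\nu$ is at most $(\hat\xi_{n+1}-(\hat S_n-\hat S_\nu))_+$. Summing these bounds and using the strong Markov property and (R1),
$$\mathbb EQ_s\le\frac{\mu_{(2)}}{\hat\mu}+\mathbb E\int_0^{\hat\xi_1}\hat U(y)\,dy\le\frac{5\mu_{(2)}}{2\hat\mu}.$$

Next, let $\mathcal L$ be the frontier of the tree $\{v:V(v)<t/2\}$. Each $v\in\mathcal L$ has $p(v)\le e^{-t/2}$ and $\hat V(v)\le t$. Along a text through $v$, the terms of $Q_t$ with $n<|v|$ vanish, so
$$\mathbb E_{\mathcal U}Q_t=\sum_{v\in\mathcal L}p(v)\,\mathbb E_{\mathcal U^v}Q_{t-\hat V(v)}.$$
Given that tree and its rows, the targets $\mathcal U^v$ for $v\in\mathcal L$ are independent copies of $\mathcal U$. The sum thus has conditional mean at most $5\mu_{(2)}/(2m)$. Its conditional variance is at most $t^2\sum_{v\in\mathcal L}p(v)^2\le t^2e^{-t/2}$.

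With $A=t+1+5\mu_{(2)}/(2m)$ we obtain $\mathbb E(\Phi^*-A)_+\le te^{-t/4}$, and Lemma 2(a) gives the bound. For the last claim, use $\mathsf S(P)\le P$ for small $P$, and the lower bound of Theorem 1. ∎

### 3.3 The Limit Bounds

We now determine the constant term. Assumption 2 remains in force, together with the following condition, which is implied by the non-arithmetic assumption of Pankratov and Alistarh.

**Assumption 3 (Non-arithmetic).** There is no $\lambda>0$ such that $\xi_1\in\lambda\mathbb Z$ almost surely.

**Definition 3 (Entropy Index).** The *index* and the *priority* of a node are
$$g(v)=\sup_{T\ne\emptyset}\frac{H^v(T)}{|T|},\qquad\theta(v)=\min_{u\preceq v}p(u)g(u),$$
where $u$ runs over the prefixes of $v$, including the root and $v$. The *index algorithm* drafts, from each root, the $P$ nodes of highest priority. It breaks ties in favor of shorter strings, then lexicographically.

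We have $h(v)\le g(v)\le\log K$. Almost surely $g(v)>0$ at every node, since $g(v)=0$ requires an infinite chain of point-mass rows.

Write $h_n$ and $g_n$ for the entropy and index at $Y_{\le n}$, and set
$$\eta_0=g_0,\qquad\eta_n=\min\bigl(g_n,\ e^{\xi_n}\eta_{n-1}\bigr).$$
Then $\theta(Y_{\le n})=e^{-S_n}\eta_n$. The constant in our main theorem is
$$\Gamma=\lim_{n\to\infty}\mathbb E\Bigl[\frac{h_n}{\mu}\log\frac{\eta_n}{\mu}\Bigr].\tag{3}$$
Lemma 4 shows that this limit exists. We put $\kappa=\log\mu+\mu_{(2)}/(2\mu)+\Gamma$.

**Pricing the nodes.** We replace the capacity constraint by a price $e^{-t}$ per node. For real $t$, let
$$G(t)=\max_T\bigl(H(T)-e^{-t}|T|\bigr),$$
where the empty tree is allowed. By Lemma 1, the maximum exists and $0\le G(t)\le(t+\log K)_+$. Also $G(t)=0$ when $e^{-t}\ge\log K$. Let $\psi(x)=(1-e^{-x})_+$.

**Lemma 3.** The set $T(t)=\{v:\theta(v)>e^{-t}\}$ is a finite tree that attains $G(t)$. Moreover,
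$$G(t)=\sum_vp(v)h(v)\,\psi\bigl(t+\log\theta(v)\bigr).$$

*Proof.* Take a maximizer $T$ with the fewest nodes. Suppose that $v$ is the root or that its parent is in $T$. The part of $T$ at and below $v$ is then a smallest maximizer for $G^v(t-V(v))$. It is nonempty exactly when this value is positive, that is, when $p(v)g(v)>e^{-t}$. By induction on depth, $T=T(t)$.

The function $xG(\log x)=\max_T(xH(T)-|T|)$ is convex in $x>0$ and vanishes near $0$. At $x$ it has the subgradient
$$H(T(\log x))=\sum_vp(v)h(v)\mathbf 1\{x>1/\theta(v)\}.$$
Integrating from $0$ to $e^t$ gives the formula. ∎

**Lemma 4.** The sequence in (3) is nonincreasing and has a finite limit. As $t\to\infty$,
$$\mathbb EG(t)=t+\kappa-1+o(1).$$

*Proof.* Let $f(t)=\mathbb EG(t)$ and $z(t)=f(t)-\mathbb Ef(t-\xi_1)$. Splitting a tree at the root gives
$$G(t)=(h-e^{-t}+D)_+,\qquad D=\sum_{|v|=1}p(v)G^v(t-V(v))\ge0.$$
Since $\mathbb ED=\mathbb Ef(t-\xi_1)$, it follows that
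$$\mu-e^{-t}\le z(t)\le\mathbb E(h-e^{-t})_+.\tag{4}$$
The function $f$ is finite and convex in $e^{-t}$, hence continuous. So $z$ is continuous, and both functions vanish on a left half-line. By (4), $z(t)-\mu=O(e^{-t})$.

Iterating the definition of $z$ gives $f(t)=\sum_{n\ge0}\mathbb Ez(t-S_n)$. Therefore (R2) and (R3) yield
$$f(t)=t+\frac{\mu_{(2)}}{2\mu}+\frac I\mu+o(1),\qquad I=\int_{\mathbb R}\bigl(z(t)-\mu\mathbf 1\{t\ge0\}\bigr)\,dt.\tag{5}$$

It remains to compute $I$. Put
$$M_n=\max_{0\le k\le n}(S_k-\log g_k)=S_n-\log\eta_n,\qquad M_n'=\max_{1\le k\le n}(S_k-\log g_k).$$
Lemma 3 gives $f(t)=\sum_{n\ge0}\mathbb E[h_n\psi(t-M_n)]$. By (M), $\mathbb Ef(t-\xi_1)=\sum_{n\ge1}\mathbb E[h_n\psi(t-M'_n)]$. Hence
$$z(t)=\mathbb E[h_0\psi(t-M_0)]-\sum_{n\ge1}\mathbb E\bigl[h_n\bigl(\psi(t-M_n')-\psi(t-M_n)\bigr)\bigr].$$
Each summand is nonnegative, because $M_n'\le M_n$. The variable $h_0\log g_0$ is bounded, because $h_0\le g_0\le\log K$. We may therefore integrate term by term, using $\int(\psi(t-x)-\mathbf 1\{t\ge0\})\,dt=-x-1$:
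$$I=\mathbb E[h_0\log g_0]-\mu-\sum_{n\ge1}\mathbb E[h_n(M_n-M_n')].$$
Since $I$ is finite, the series converges.

Let $\gamma_n=\mathbb E[h_n\log\eta_n]$. By (M), the pair $(h_n,S_n-M_n')$ has the law of $(h_{n-1},\log\eta_{n-1})$. By induction, each $\gamma_n$ is finite and the $n$th term of the series equals $\gamma_{n-1}-\gamma_n$. Thus $\gamma_n$ decreases to $I+\mu$, that is,
$$I/\mu=\Gamma+\log\mu-1.\tag{6}$$
Substituting into (5) completes the proof. ∎

**Lemma 5.** We have
$$\frac1\mu\int_0^\infty\Pr[\xi_1>y]\;\mathbb E(h-\mu e^y)_+\,dy\ \le\ \Gamma\ \le\ \mathbb E\Bigl[\frac h\mu\log\frac h\mu\Bigr].$$
In particular, $\Gamma\ge0$, with equality if and only if $h$ is almost surely constant.

*Proof.* Integrating the upper bound in (4) gives $I\le\mathbb E[h\log h]-\mu$. With (6), this is the upper bound on $\Gamma$.

For the lower bound, first note that Lemma 1 and (R3) give
$$e^{-s}\,\mathbb E|B(s)|=\sum_{n\ge0}\mathbb E\bigl[e^{S_n-s}\mathbf 1\{S_n\le s\}\bigr]\to1/\mu.\tag{7}$$
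Let $s=t+\log\mu$. Take the tree $B(s)$ and add every frontier node with $p(v)h(v)>e^{-t}$. Whether $v$ belongs to $B(s)$ or to its frontier depends only on rows at strict prefixes of $v$. Writing $\chi(y)=\mathbb E(h-\mu e^y)_+$, we obtain
$$\mathbb EG(t)\ge\mu U(s)-e^{-t}\,\mathbb E|B(s)|+\mathbb E\chi(S_{\nu_s}-s).$$
By (R2) and (7), the first two terms sum to $t+\log\mu+\mu_{(2)}/(2\mu)-1+o(1)$. Since $\chi$ is bounded and continuous, (R2) shows that the last term tends to the claimed lower bound. Compare with Lemma 4.

If $h$ is not constant, then $\Pr[h>\mu]>0$, and the lower bound is positive. If $h$ is constant, both bounds are zero. ∎

**Concentration.** In Lemma 2, the numerator is of order $\log P$. We therefore need the error in the denominator to be $o(1/\log P)$.

**Lemma 6.** For each $\varepsilon>0$, as $t\to\infty$,
$$\Pr\bigl[|G(t)-t-\kappa+1|>\varepsilon\bigr]+\Pr\bigl[\bigl|e^{-t}|B(t)|-1/\mu\bigr|>\varepsilon\bigr]=o(t^{-2}).$$

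*Proof.* Let $Z(t)$ be either $G(t)-t$ or $e^{-t}|B(t)|$. By Lemma 4 or (7), $\mathbb EZ(t)$ tends to the stated constant, which we call $z_\infty$.

We claim that $\mathbb EZ(t)^2=O(1+t^2)$ for all real $t$. In the first case, $|Z(t)|\le|t|+\log K$. In the second, $0\le Z(t)\le\mathbb E_{\mathcal U}\nu_t$. With $\rho=\mathbb Ee^{-\xi_1}<1$, Markov's inequality gives $\Pr[\nu_t>n]\le e^t\rho^n$. Hence
$$\mathbb E\nu_t^2=O(1+t^2),\tag{8}$$
which proves the claim.

For every depth $d$,
$$\Bigl|Z(t)-\sum_{|v|=d}p(v)Z^v(t-V(v))\Bigr|\le K^de^{-t}.\tag{9}$$
For $B(t)$, this holds because there are at most $K^d$ nodes of depth less than $d$. For $G$, make those nodes free of charge. This changes the optimum by at most $K^de^{-t}$, and the new optimum is
$$\sum_{|v|<d}p(v)h(v)+\sum_{|v|=d}p(v)G^v(t-V(v)).$$
By Lemma 1, the first sum equals $\sum_{|v|=d}p(v)V(v)$, which gives (9).

Take $d=\lceil\sqrt t\rceil$ and condition on the rows of depth less than $d$. The terms of the sum in (9) are then independent.

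The nodes with $V(v)>t/2$ contribute $O(K^dte^{-t/2})=o(1)$ to the distance of the conditional mean from $z_\infty$. For the other nodes, $t-V(v)\ge t/2$, so the mean of $Z^v(t-V(v))$ is $z_\infty+o(1)$ uniformly. The conditional mean of the sum is thus $z_\infty+o(1)$, with a deterministic error bound.

By the same split, the conditional variance is at most $O(t^2)\sum_{|v|=d}p(v)^2+O(K^dt^2e^{-t})$. Since $\mathbb E\sum_{|v|=d}p(v)^2=\mathbb Ee^{-S_d}=\rho^d$, its expectation is $o(t^{-2})$. Chebyshev's inequality completes the proof. ∎

**Theorem 3 (The Optimal Speedup).** Under Assumptions 1–3, as $P\to\infty$,
$$\mathsf S(P)=\frac{\log(\mu P)+\Gamma}{\mu}+\frac{\mu_{(2)}}{2\mu^2}+o(1),$$
and the index algorithm attains $\mathsf S(P)-o(1)$. The speedup of the greedy algorithm is
$$x_P=\frac{\log(\mu P)}{\mu}+\frac{\mu_{(2)}}{2\mu^2}+o(1).$$
Thus, unless the next-token entropy is constant, greedy is strictly suboptimal for all large $P$.

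*Proof.* Let $t=\log P$ and fix $\varepsilon\in(0,1)$. The first formula says that $\mathsf S(P)=(t+\kappa)/\mu+o(1)$. We use Lemma 2 with $\phi$ equal to the entropy, so that $\Phi=H$ and $\bar\phi=\mu$.

*Upper bound.* We have $\Phi^*\le G(t)+1$ and $\Phi^*\le t+\log K$. By Lemma 6, $\mathbb E(\Phi^*-t-\kappa-\varepsilon)_+=o(1/t)$. Lemma 2(a) gives
$$\mathsf S(P)\le\frac{t+\kappa+\varepsilon}{\mu-o(1/t)}=\frac{t+\kappa+\varepsilon}{\mu}+o(1).$$

*Lower bound.* Let $T=T(t-\varepsilon)$ and $r=e^{-(t-\varepsilon)}|T|$, so that $H(T)=G(t-\varepsilon)+r$. Using $T$ as a candidate for $G(t)$ and for $G(t-2\varepsilon)$ gives
$$\frac{|T|}{P}\le\frac{G(t)-G(t-\varepsilon)}{e^\varepsilon-1},\qquad r\ge\frac{G(t-\varepsilon)-G(t-2\varepsilon)}{e^\varepsilon-1}.$$
By Lemma 6, both right sides concentrate at $\varepsilon/(e^\varepsilon-1)$, which lies strictly between $1-\varepsilon$ and $1$. So, outside an event of probability $o(t^{-2})$,
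$$|T|\le P\qquad\text{and}\qquad H(T)\ge t+\kappa-3\varepsilon.$$
When $|T|\le P$, the tree $T'$ of the index algorithm contains $T$, so $H(T')\ge H(T)$. Hence $\mathbb E(t+\kappa-3\varepsilon-H(T'))_+=o(1/t)$. By Lemma 2(b), the index algorithm attains $(t+\kappa-3\varepsilon)/\mu-o(1)$.

*Greedy.* Applying (2) at the threshold $\log(\mu P)$ and using (R2) gives the upper bound on $x_P$. For the lower bound, let $s=\log(\mu P)-\varepsilon$. By Lemma 6, $|B(s)|\le P$ outside an event of probability $o(t^{-2})$. Whenever $|B(s)|\le P$, greedy produces at least $\mathbb E_{\mathcal U}\nu_s$ tokens on average. By Cauchy–Schwarz and (8), $x_P\ge U(s)-o(1)$, and (R2) evaluates $U(s)$.

Letting $\varepsilon\to0$ proves both formulas. The last claim follows from Lemma 5. ∎

The rule is simplest when $p(v)h(v)$ never increases along a path. Then $g=h$ at every node, the algorithm ranks prefixes by probability times next-token entropy, and the upper bound in Lemma 5 is an equality. In general, the index also credits a low-entropy node for the high-entropy nodes behind it.

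### 3.4 The Bounds without Independence

We now drop Assumptions 2 and 3. For an arbitrary target and a horizon $N$, define
$$\mu=\frac1N\sum_{n\le N}\mathbb E\xi_n,\qquad\mu_{(2)}=\frac1N\sum_{n\le N}\mathbb E\xi_n^2.\tag{10}$$
These are the averages that one measures on generated text.

Let $\Lambda$ be the piecewise linear function on $[0,\infty)$ that interpolates $x^2$ at $\log1,\log2,\log3,\dots$. It is continuous and increasing, and $x^2\le\Lambda(x)\le x^2+1$. Put
$$\sigma^2=\mu_{(2)}-\Lambda(\mu).$$
The next lemma shows that $\sigma^2\ge0$, and that only this part of the second moment is available for large surprisals.

**Lemma 7.** Let $k\ge1$ be an integer and $\vartheta_k=1+\frac12\log(k(k+1))$. For any probability vector $\beta$ with positive entries, and $y_i=-\log\beta_i$,
$$\sum_i\beta_i(y_i-\vartheta_k)_+^2\le\sum_i\beta_i(y_i-\log k)(y_i-\log(k+1)).$$

*Proof.* The right side is $\sum_i\varphi(\beta_i)$, where $\varphi(x)=x\log(kx)\log((k+1)x)$. Since $\varphi''(x)=2(\log x+\vartheta_k)/x$, the function $\varphi$ is convex for $x\ge e^{-\vartheta_k}$. This range contains $1/k$ and $1/(k+1)$. With $\delta=\log(1+1/k)$, the tangents at these two points give, on that range,
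$$\varphi(x)\ge\delta\Bigl(x-\frac1k\Bigr),\qquad\varphi(x)\ge-\delta\Bigl(x-\frac1{k+1}\Bigr).$$
Let $J=\{i:y_i\le\vartheta_k\}$, and let $r$ be the total mass outside $J$. Sum the first inequality over $J$ if $|J|\le k$, and the second if $|J|\ge k+1$. In both cases $\sum_{i\in J}\varphi(\beta_i)\ge-\delta r$.

For $i\notin J$, put $w=y_i-\vartheta_k>0$. Since $\delta\le\log2$,
$$\varphi(\beta_i)/\beta_i=(w+1)^2-\delta^2/4\ge w^2+\delta.$$
Adding the contributions from inside and outside $J$ proves the lemma. ∎

**Theorem 4 (Arbitrary Targets).**

(a) Take any target and any $N$ with $\mu>0$, and let $k=\lfloor e^\mu\rfloor$. Then $\sigma^2\ge0$. For every $P$ and every algorithm, the speedup $s=N/\mathbb ER_N$ satisfies
$$\mu s\le\log P+\vartheta_k+\sigma\sqrt s.\tag{11}$$
In particular, with $A=\log P+\mu+3/2$,
$$s\le\frac A\mu+\frac{\sigma\sqrt A}{\mu^{3/2}}+\frac{\sigma^2}{\mu^2}.$$

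(b) Fix any $\mu>0$ and $\mu_{(2)}\ge\Lambda(\mu)$. Over all targets, on any finite vocabulary, whose averages (10) converge to these values,
$$\sup\mathsf S(P)=\frac{\log P}\mu+\frac{\sigma}{\mu^{3/2}}\sqrt{\log P}+O(1).$$
The implied constant depends only on $\mu$ and $\mu_{(2)}$.

*Proof.* (a) Apply Lemma 7 to each row along the text and average. By the choice of $k$, the right side averages to $\mu_{(2)}-\Lambda(\mu)$, so
$$\sum_{n\le N}\mathbb E(\xi_n-\vartheta_k)_+^2\le N\sigma^2.$$
Remove from every draft tree the nodes whose full prefix has length at least $N$. This leaves $R_N$ unchanged, and the run now produces exactly $N$ tokens.

Within an iteration, Lemma 1 and Jensen's inequality give $\mathbb E_{\mathcal U}S_{\tau-1}\le\log P$. Thus the tokens of an iteration other than its last have total conditional expected surprisal at most $\log P$. Let $J$ be the set of positions of the last tokens, so that $|J|=R_N$. Summing over iterations and using Cauchy–Schwarz,
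$$\mu N\le(\log P+\vartheta_k)\,\mathbb ER_N+\mathbb E\sum_{n\in J}(\xi_n-\vartheta_k)_+\le(\log P+\vartheta_k)\,\mathbb ER_N+\sigma\sqrt{N\,\mathbb ER_N}.$$
Dividing by $\mathbb ER_N$ gives (11). Since $\vartheta_k\le\mu+3/2$, we get $\sqrt s\le\sqrt{A/\mu}+\sigma/\mu$. Substituting this into (11) gives the second bound.

(b) The second bound in (a) is continuous in the moments, so the upper bound follows by letting $N\to\infty$. For the lower bound, we build blocks of length $L$ that end with a high-entropy token.

For large $L$, choose $w\in[\mu,L\mu]$ and $u\in[0,\mu]$ with
$$(L-1)u+w=L\mu,\qquad(L-1)\Lambda(u)+\Lambda(w)=L\mu_{(2)}.\tag{12}$$
To see that a solution exists, let the first equation define $u$. The left side of the second is $L\Lambda(\mu)\le L\mu_{(2)}$ at $w=\mu$, and at least $L^2\mu^2\ge L\mu_{(2)}$ at $w=L\mu$. The intermediate value theorem applies.

Since $w^2\le L\mu_{(2)}$, we have $u\ge\mu/2$ for large $L$. Since $\Lambda(u)\le\Lambda(\mu)$, we have $w^2+1\ge L\sigma^2$, and so $w\ge\sigma\sqrt L-1$.

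Write any $x\ge0$ as $(1-\alpha)\log k+\alpha\log(k+1)$, with an integer $k\ge1$ and $0\le\alpha<1$. Define the integer sequence
$$k_j(x)=k+\lfloor j\alpha\rfloor-\lfloor(j-1)\alpha\rfloor.$$
The averages of $\log k_j(x)$ and $\log^2k_j(x)$ tend to $x$ and $\Lambda(x)$. The product of any $n$ consecutive terms is at most $2e^{nx}$.

Let the tokens be independent, each uniform on its own alphabet. At positions divisible by $L$, use the alphabet sizes $k_1(w),k_2(w),\dots$ in order. At the other positions, use $k_1(u),k_2(u),\dots$. By (12), the moments converge to $\mu$ and $\mu_{(2)}$.

At the start of each block, draft all possible continuations of length at most $L-1$. Every call then produces exactly $L$ tokens. The number of nodes is at most
$$\sum_{n<L}2e^{nu}\le\frac{2e^{L\mu-w}}{1-e^{-u}}\le Ce^{L\mu-\sigma\sqrt L},\qquad C=\frac{2e}{1-e^{-\mu/2}}.$$
For large $P$, put $t=\log(P/C)$ and $L=\lfloor t/\mu+\sigma\sqrt t/\mu^{3/2}\rfloor$. Then $L\mu-\sigma\sqrt L\le t$. This is immediate if $L\le t/\mu$, and otherwise $\sigma\sqrt L\ge\sigma\sqrt{t/\mu}\ge L\mu-t$. So the tree has at most $P$ nodes, and the algorithm attains $L$. ∎

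Comparing with Theorem 2 shows what the i.i.d. assumption does. It leaves the leading term unchanged, but it prevents large surprisals from being placed systematically at the ends of iterations, where they use no capacity. Such placement is worth $\sigma\mu^{-3/2}\sqrt{\log P}+O(1)$ tokens per call.

### 3.5 The Bound for a Drafter with Imperfect Knowledge

Suppose that the pairs $(\beta^v,q^v)$ are i.i.d. with $\mu>0$, and that the drafter sees only the draft rows $q^v$ and the text so far. Let $\bar\beta^v=\mathbb E[\beta^v\mid q^v]$, and let $\bar\mu\ge\mu$ be the mean entropy of these rows.

**Corollary 1.** The best speedup of such a drafter equals $\mathsf S(P)$ for the i.i.d. target $(\bar\beta^v)$. It is therefore $\log P/\bar\mu+O(1)$. If that target satisfies Assumption 3, Theorem 3 gives the speedup up to $o(1)$.

*Proof.* Given all draft rows, the rows $\beta^v$ remain independent. A string uses each row at most once, so its conditional probability is the product of the corresponding entries of $\bar\beta$. The drafter thus faces the target $(\bar\beta^v)$ with full knowledge, and the draft rows are side information in the sense of Section 3.1. Apply Theorems 2 and 3. ∎

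When the cross-entropy $\mu_{CE}=-\mathbb E\sum_i\beta_i\log q_i$ is finite, we have $\bar\mu=\mu_{CE}-\mathbb E\,\mathrm{KL}(\bar\beta\,\|\,q)$. So the rate $\log P/\mu_{CE}$ of Pankratov and Alistarh (2025) and Pan (2026) is optimal to first order exactly when the drafter is calibrated, meaning that $q=\bar\beta$ almost surely.

## 4 Numerical Evaluation

**Setup.** We ran no new experiments. The table evaluates the finite-capacity bounds at $P=60$, using the mean moments in Table 1 of Pankratov and Alistarh (2025).

| Model | $\mu$ | $\mu_{(2)}$ | Earlier bound (1) | Theorem 1, upper | Theorem 1, lower | No independence (11) |
|---|---|---|---|---|---|---|
| Llama 3.1 8B | 0.683 | 2.960 | 23.3 | 11.7 | 5.5 | 17.7 |
| Llama 3.3 70B | 0.153 | 0.29 | 36.9 | 26.2 | 15.2 | 56.7 |
| DeepSeek R1 Distill 8B | 0.554 | 1.556 | 21.1 | 11.3 | 6.4 | 18.1 |
| Qwen3 8B | 0.319 | 0.697 | 26.1 | 15.9 | 9.4 | 28.6 |

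**Comparison.** Under the same assumptions, Theorem 1 lowers the earlier bound by 29% to 50%. The last column bounds whole runs of any algorithm on any target with these moments. For the two higher-entropy models, it is also below (1).

## 5 Discussion

In the i.i.d. model, the optimal speedup has three parts. The term $\log(\mu P)/\mu$ comes from the capacity. The term $\mu_{(2)}/(2\mu^2)$ comes from the last token of an iteration, whose surprisal overshoots the tree at no cost. The term $\Gamma/\mu$ comes from spending capacity on prefixes after which the target is uncertain.

This last gain is invisible when trees are compared by accepted length at a fixed prefix. By that measure, greedy is at least as good as the index algorithm at every prefix. Yet for large $P$ and non-constant entropy it needs more calls over a long text, because its iterations start at less favorable prefixes.

## 6 Limitations

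**Asymptotics.** The error in Theorem 3 depends on the law of the rows, and we give no rate for it. For arithmetic laws we determine the speedup only up to $O(1)$.

**Extremal Targets.** The targets in Theorem 4(b) depend on $P$ and use a vocabulary of size $e^{O(\sqrt{\log P})}$. Some growth is necessary when $\sigma>0$, since Lemma 1 bounds every speedup by $\log(KP)/\mu$.

**Timing and Drafting.** We do not charge for computing the index, which looks ahead in the token tree. Our results also do not cover sampled drafts whose randomness is coupled to verification.

## A Renewal Bounds

Let $S_n$ be a random walk from $0$ with i.i.d. nonnegative steps $\xi_n$, of mean $\mu>0$ and finite second moment $\mu_{(2)}$. Let $\nu_t=\min\{n:S_n>t\}$ and $U(t)=\mathbb E\nu_t$. Fact (R1) is Wald's identity combined with the inequality of Lorden (1970). Facts (R2) and (R3) are standard; see Gut (2009, Chapter 2).

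**(R1)** For all $t\ge0$,
$$\mu U(t)-t=\mathbb E[S_{\nu_t}-t]\le\mu_{(2)}/\mu.$$

**(R2)** If the steps are non-arithmetic, then as $t\to\infty$,
$$U(t)=\frac t\mu+\frac{\mu_{(2)}}{2\mu^2}+o(1),$$
and $S_{\nu_t}-t$ converges in distribution to the law with density $\Pr[\xi_1>y]/\mu$ on $y>0$.

**(R3)** Suppose that the steps are non-arithmetic. Let $\zeta$ be bounded and continuous almost everywhere, vanish on a left half-line, and be $O(e^{-t})$ as $t\to\infty$. Then $\zeta$ is directly Riemann integrable, and the key renewal theorem gives
$$\sum_{n\ge0}\mathbb E\,\zeta(t-S_n)\to\frac1\mu\int_{\mathbb R}\zeta(y)\,dy\qquad(t\to\infty).$$
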